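\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\dist}{\mathrm{dist}}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title{Neural Oscillators with a Scalar Input\\ Can Be Universal Without Coupling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Oscillator-based learning models are known to be universal when the oscillators are coupled, or are followed by a nonlinear read-out. We study a single layer of \emph{uncoupled} oscillators with a \emph{linear} read-out, driven by a signal that starts at zero. For the activations $\tanh$ and $\sin$, we prove that the output at the final time approximates every continuous functional on any compact set of uniformly analytic scalar signals, such as band-limited ones. Only the read-out needs to be trained. For smooth Lipschitz activations that satisfy no algebraic differential equation, such as any Gaussian smoothing of $\tanh$, one layer approximates every continuous causal operator, uniformly in time, on any compact set of continuous scalar signals. With two or more input channels, no activation makes the layer universal. The first result rests on analytic continuation in a single weight, under which one oscillator can perform an arbitrary walk in complex time. Whether the second result also holds for $\tanh$ and $\sin$ remains open.
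\end{abstract}

\section{Introduction}
Networks of oscillators have become a common design for learning from time series. The recurrent networks CoRNN \cite{cornn} and UnICORNN \cite{unicornn} and the state-space model LinOSS \cite{linoss} all discretize systems of forced oscillators. Such systems can also be built in hardware, where they serve as physical neural networks \cite{wright} or as reservoirs of which only a read-out is trained \cite{coulombe,mandal}.

Lanthaler, Rusch and Mishra \cite{lrm} gave these models a theoretical basis. They proved that three layers of \emph{neural oscillators} approximate any continuous causal operator. Their construction divides the work: a first layer operates in the linear regime and stores the past of the signal, and later layers combine the stored values nonlinearly. The same division appears in the theorem of Boyd and Chua \cite{boyd} and in the results of \cite{linoss,huang,ehlers}, where the read-out is nonlinear. The universality theorem for echo state networks \cite{esn} allows a linear read-out but uses coupled neurons.

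Is any interaction between the oscillators needed? For ordinary neural networks, the corresponding question is answered by the classical theorem that one hidden layer suffices \cite{cybenko,leshno}. For hardware, it asks whether a device needs internal wiring at all. There is good reason to expect that interaction is needed. A perceptron has a weight for each input coordinate, and so does each unit of the physical networks in \cite{savinson}. An uncoupled oscillator has \emph{three} weights, while its input is an entire function. It must also store the signal and process it in the same degree of freedom. For the related class of diagonal selective state-space models, a single layer with a linear read-out is indeed not universal \cite{cirone}.

The aim of this paper is to show that uncoupled oscillators can nevertheless be universal, and to identify what coupling adds. All signals are assumed to start at zero, as in \cite{lrm}.
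\begin{itemize}
\item For $\tanh$ and $\sin$, one uncoupled layer, read out linearly at the final time, approximates every continuous functional on compact sets of uniformly analytic scalar signals (Theorem \ref{thm:main}). Its weights may be drawn once, at random, from an arbitrarily small box.
\item For every smooth Lipschitz activation that satisfies no algebraic differential equation, the full universality theorem of \cite{lrm} holds for scalar inputs with \emph{one} layer (Theorem \ref{thm:hyper}). Any amount of Gaussian smoothing turns $\tanh$ into such an activation.
\item With two or more input channels, an explicit quadratic operator cannot be approximated by an uncoupled layer, whatever its width and activation (Theorem \ref{thm:neg}).
\end{itemize}

Several of our tools are borrowed. The duality argument follows \cite{cybenko}, and differentiation in the weights follows \cite{leshno}. Variational equations along paths in complex time are standard in proofs of non-integrability \cite{ziglin,mrs}, and the crossing of a barrier in imaginary time is familiar from tunnelling \cite{coleman}. We choose signs by sigma-delta modulation \cite{dd}. That unusual activations permit smaller networks was observed in \cite{maiorov}. The negative result uses the differential operators that annihilate ridge functions \cite{linpinkus}.

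\section{Uncoupled Neural Oscillators}
\paragraph{General form.} Given an input $u:[0,T]\to\R^p$, we consider $m$ oscillators and a linear read-out,
\begin{subequations}\label{eq:layer}
\begin{align}
\ddot y_i(t)&=\sigma\big(w_iy_i(t)+v_i\cdot u(t)+b_i\big),\qquad i=1,\dots,m,\\
y_i(0)&=\dot y_i(0)=0,\\
z(t)&=Ay(t)+c.
\end{align}
\end{subequations}
Here $w_i,b_i\in\R$, $v_i\in\R^p$, $A\in\R^{q\times m}$ and $c\in\R^q$. Throughout, $\sigma\in C^\infty(\R)$ is globally Lipschitz. This is the multi-layer neural oscillator of \cite{lrm} with one layer. No oscillator influences any other.

\subsection{Examples of Uncoupled Neural Oscillators}
\paragraph{Harmonic oscillators.} If $\sigma(x)=x$, the output is affine in $u$. Some condition on $\sigma$ is therefore needed.

\paragraph{One layer of UnICORNN.} With $\sigma=\tanh$, \eqref{eq:layer} is the differential equation behind one layer of UnICORNN \cite{unicornn}, without its additional linear restoring term.

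\paragraph{Pendula without springs.} Let $\sigma=\sin$ and $p=1$. If $u$ is twice differentiable, the angle $\xi_i=w_iy_i+v_iu+b_i$ obeys
\begin{equation}\label{eq:pend}
\ddot\xi_i=w_i\sin\xi_i+v_i\ddot u .
\end{equation}
For $w_i<0$, these are pendula of different lengths under a common torque. They form the oscillator network of \cite{wright}, as described in \cite{lrm}, with all couplings removed.

\paragraph{Smoothed $\tanh$.} Let $\gamma_\delta$ be the centred Gaussian density of variance $\delta^2>0$. The sigmoid $\sigma_\delta=\gamma_\delta*\tanh$ is the mean response of a $\tanh$ unit with a noisy bias. As $\delta\to0$, it converges uniformly to $\tanh$, together with all derivatives.

\section{Universality of Uncoupled Neural Oscillators}
\subsection{Setting}
\paragraph{Input signals.} We write $C_0([0,T];\R^p)$ for the continuous functions with $u(0)=0$, with the supremum norm. A set $K$ of scalar signals is \textbf{uniformly analytic} if its elements extend holomorphically, with a common bound, to a common complex neighbourhood of $[0,T]$. Restrictions of signals on $\R$ with a common bound on amplitude and bandwidth have this property.

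\paragraph{Operators of interest.} An operator $\Phi:C_0([0,T];\R^p)\to C_0([0,T];\R^q)$ is \textbf{causal} if $\Phi(u)(t)$ depends only on $u|_{[0,t]}$. We also consider \textbf{functionals} $F:K\to\R^q$, which return one value for the whole signal, as in sequence classification.

\paragraph{Activation functions.} We call $\sigma$ \textbf{hypertranscendental} if there is no $n$ and no nonzero real polynomial $\Pi$ with $\Pi(\sigma,\sigma',\dots,\sigma^{(n)})\equiv0$ on $\R$. The functions $\tanh$ and $\sin$ are not hypertranscendental. Every $\sigma_\delta$ with $\delta>0$ is, as we prove in \textbf{SM} \ref{app:example}.

\subsection{Universal approximation Theorems}
\begin{theorem}[Universality for $\tanh$ and $\sin$]\label{thm:main}
Let $\sigma\in\{\tanh,\sin\}$ and $p=1$. Fix any sequence $(w_i,v_i,b_i)_{i\in\N}$ whose closure in $\R^3$ has an interior point. Let $K\subset C_0([0,T];\R)$ be compact and uniformly analytic, and let $F:K\to\R^q$ be continuous. For every $\epsilon>0$ there are $m$, $A$ and $c$ such that the output of \eqref{eq:layer} satisfies
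\[
|F(u)-z(T)|\le\epsilon,\qquad\forall\,u\in K.
\]
\end{theorem}
Independent samples from the uniform distribution on any box satisfy the hypothesis almost surely. One such sequence then serves for all $T$, $K$, $F$ and $\epsilon$. Consequences for pendula, for static data and for time-dependent read-outs are given in \textbf{SM} \ref{app:more}.

\begin{theorem}[Universality for hypertranscendental activations]\label{thm:hyper}
Let $\sigma$ be smooth, Lipschitz and hypertranscendental, and let $p=1$. Let $\Phi:C_0([0,T];\R)\to C_0([0,T];\R^q)$ be continuous and causal, and let $K\subset C_0([0,T];\R)$ be compact. For every $\epsilon>0$ there is an uncoupled layer \eqref{eq:layer} with
\[
\sup_{t\in[0,T]}|\Phi(u)(t)-z(t)|\le\epsilon,\qquad\forall\,u\in K.
\]
\end{theorem}

\begin{theorem}[Two channels require coupling]\label{thm:neg}
Let $p\ge2$ and $\Phi(u)(t)=u_1(t/2)u_2(t)-u_2(t/2)u_1(t)$. There are a compact set $K\subset C_0([0,T];\R^p)$ of quadratic polynomials and $\epsilon_0>0$ such that every uncoupled layer, with any activation, satisfies
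\[
\sup_{u\in K}|\Phi(u)(T)-z(T)|\ge\epsilon_0 .
\]
\end{theorem}

\begin{remark}\label{rem:closure}
For hypertranscendental $\sigma$, one layer is thus universal \emph{if and only if $p=1$}. For general $p$ and $q=1$, the closure of the outputs in $C([0,T]\times K)$ is exactly the closed span of the constants and the functions $\Psi(v\cdot u)(t)$, where $v\in\R^p$ and $\Psi$ is a continuous causal operator on scalar signals. Indeed, every oscillator is of this form, and Theorem \ref{thm:hyper} applies to the set $v\cdot K$.
\end{remark}

\subsection{Outline of the Proofs}\label{sec:outline}
We state the main steps here and prove them in the \textbf{SM}. It suffices to treat $q=1$.

\paragraph{Duality.} By the Hahn--Banach and Riesz theorems, a continuous function on a compact space lies in a closed subspace if every finite signed measure that annihilates the subspace also annihilates the function. Put $\cJ f(t)=\int_0^t(t-s)f(s)\,ds$. A single oscillator solves
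\begin{equation}\label{eq:fix}
y=\cJ\sigma(wy+vu+b)\qquad\text{in }C([0,T]\times K).
\end{equation}
The linearization of this equation is the identity minus a Volterra operator, and so is invertible. By the implicit function theorem, $y$ depends smoothly on $(w,v,b)\in\R^3$, and analytically if $\sigma$ is real-analytic.

For Theorem \ref{thm:main}, fix a finite signed measure $\mu$ on $K$ that annihilates the constants and every $y_i(T)$. By analyticity,
\begin{equation}\label{eq:ann}
\int y(T;w,v,b,u)\,d\mu(u)=0\qquad\text{for all }(w,v,b)\in\R^3 .
\end{equation}
We must show that $\mu=0$. Let $\Omega$ be a convex open neighbourhood of $[0,T]$ whose closure is a compact subset of the common domain of holomorphy. By Vitali's theorem, each derivative $u^{(j)}$ depends continuously on $u\in K$ in the supremum norm on $\Omega$.

\paragraph{Continuation in one weight moves time into the complex plane.} Let $w=-h^{-2}$ and $\phi(\tau)=wy(h\tau)+vu(h\tau)+b$. Then
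\begin{equation}\label{eq:phi}
\phi''=-\sigma(\phi)+vh^2u''(h\tau),\qquad\phi(0)=b,\quad\phi'(0)=vhu'(0).
\end{equation}
Expand $\phi=\sum_kv^k\phi_k(\tau;h,u)$. The free motion $\phi_0$ depends on neither $h$ nor $u$. We call a piecewise smooth path $\Gamma:[0,1]\to\CC$ \textbf{admissible} if
\begin{itemize}
\item it leaves $0$ along the positive real axis and never returns to $0$;
\item $\phi_0$ continues analytically along $\Gamma$, with values that avoid the poles of $\sigma$;
\item $T\,\Gamma(s')/\Gamma(s)\in\Omega$ whenever $0\le s'\le s$ and $s>0$.
\end{itemize}

\begin{lemma}\label{lem:cont}
Let $\Gamma$ be admissible and $h=T/\Gamma(1)$. Let $\phi_k^\Gamma(u)$ be the value at the end of $\Gamma$ of the continuation of $\phi_k(\,\cdot\,;h,u)$. Then $\int\phi_k^\Gamma\,d\mu=0$ for all $k\ge1$.
\end{lemma}

\paragraph{In complex time, a free oscillator can step left or right.} Take $b\in(0,\pi)$, so that $\sigma(b)>0$ and $\phi_0$ has a real period $P$. Put $U(\phi)=\int_b^\phi\sigma$. We use holomorphic coordinates $(a,E)$ for states $(\phi,\phi')$ near $(b,0)$. The state $(a,E)$ is the one reached after time $a$ by the free motion that starts at rest at the point near $b$ where $U=E$. Thus $a$ is a phase and $E=\frac12\phi'^2+U(\phi)$ is the energy. Let $\varpi=2\pi$ for $\sin$ and $\varpi=2\pi i$ for $\tanh$. Since $\sigma$ has period $\varpi$, we may use the same coordinates near each state $(b+n\varpi,0)$, $n\in\mathbb Z$.

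\begin{lemma}\label{lem:step}
There is $b\in(0,\pi)$ with the following property. For every $\delta>0$ there are $D\ne0$ with $|\arg D|\le\delta$ and two paths $\Gamma_\pm$ from $0$ to $D$ along which the free motion takes $(b,0)$ to $(b\pm\varpi,0)$. Along both paths, the free flow acts on nearby states by the same map
\[
(a,E)\mapsto(a+S(E),E),\qquad S(0)=0,\quad S'(0)\ne0 .
\]
\end{lemma}

\paragraph{A long walk acts as a perceptron with arbitrary weights.} Joining $N$ steps gives $2^N$ paths with a common end point. During a step, the input does work equal to force times displacement, and the displacement is $\pm\varpi$. The signs therefore act as $N$ freely chosen weights. The shear $S$ converts the absorbed energy into phase, and the position is a nonlinear function of the phase. For continuous $\rho:[0,T]\to\R$, define
\[
\ell_\rho(u)=\int_0^T(T-s)\rho(s)u''(s)\,ds .
\]

\begin{lemma}[Fundamental Lemma]\label{lem:fund}
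Fix $b$ as in Lemma \ref{lem:step}. There are constants $c_1,c_2\ne0$ such that, for every continuous $\rho$ with $|\rho|\le1$ and every sufficiently small real $a_*$, there are admissible paths $\Gamma_N$ and integers $n_N$ with the following property. Put $h=T/\Gamma_N(1)$. Solve
\[
\phi''=-\sigma(\phi)+\zeta h^2u''(h\tau)
\]
along $\Gamma_N$, starting from the state with coordinates $(a,he)$, and write the final value of $\phi$ as $n_N\varpi+\Psi_N(\zeta,e,a;u)$. Then $h\to0$ as $N\to\infty$. For large $N$, the functions $\Psi_N$ are holomorphic on a fixed polydisc about $0\in\CC^3$, and
\[
\Psi_N(\zeta,e,a;u)\longrightarrow\phi_0\big(a_*+a+c_1e+c_2\zeta\,\ell_\rho(u)\big),
\]
uniformly on that polydisc and for $u\in K$.
\end{lemma}
By Lemmas \ref{lem:cont} and \ref{lem:fund}, $\mu$ annihilates every power of every $\ell_\rho$. An induction brings in the remaining variable $u'(0)$ and yields Theorem \ref{thm:main} (\textbf{SM} \ref{app:main}). Complex time occurs only in the proof. The approximating layer has real weights and runs in real time.

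\paragraph{A hypertranscendental activation imitates every force law.} For Theorem \ref{thm:hyper}, let $K\subset C_0([0,T];\R)$ be any compact set. Let $\cV\subset C([0,T]\times K)$ be the closed span of the constants and all solutions of \eqref{eq:fix}.

\begin{lemma}\label{lem:transfer}
Let $\sigma$ be hypertranscendental. For every Lipschitz function $f:\R\to\R$ and every $v\in\R$, the solution of
\begin{equation}\label{eq:f}
\ddot x=f(x+vu),\qquad x(0)=\dot x(0)=0,
\end{equation}
belongs to $\cV$.
\end{lemma}

\paragraph{A particle that barely reaches a plateau computes a nonlinear feature.} We design $f$ so that the particle waits near an unstable equilibrium, crosses a valley, and climbs onto a plateau with almost no energy left. The shape of the valley selects a linear functional of $u$, which is stored as energy. The speed on the plateau is a square root of that energy.

Let $g\in C_c^\infty((0,L_0))$, let $\chi\in C^\infty(\R)$ vanish on $(-\infty,L_0]$, and let $k\ge0$ be an integer. Put $M=\sup_{u\in K}\|u\|_\infty$ and $\beta=M+1$. For $\theta,\theta_0,\lambda>0$, define
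\begin{gather*}
Q_\theta(t,u)=\chi(t-\theta)\Big(\int g''(s-\theta)u(s)\,ds\Big)^k,\\
m_\lambda(u)=\lambda\int_0^{\theta_0/2}e^{-\lambda s}u(s)\,ds,\qquad
\theta_\lambda(u)=\theta_0-\lambda^{-1}\log\big(\beta+m_\lambda(u)\big).
\end{gather*}
Here $u$ is extended by a constant beyond $T$.

\begin{lemma}\label{lem:gate}
Let $\sigma$ be hypertranscendental. As $\lambda\to\infty$, the distance of $(t,u)\mapsto Q_{\theta_\lambda(u)}(t,u)$ from $\cV$ is $O(e^{-\lambda\theta_0/2})$.
\end{lemma}
The features $Q_\theta$ determine the past of $u$ up to a linear function of time, and the waiting time $\theta_\lambda(u)$ supplies the missing slope. Theorem \ref{thm:hyper} then follows from the Stone--Weierstrass theorem (\textbf{SM} \ref{app:hyper}). Theorem \ref{thm:neg} is proved in \textbf{SM} \ref{app:neg}.

\section{Discussion}
We asked whether oscillators must interact in order to be universal. For scalar signals they need not, in the two senses of Theorems \ref{thm:main} and \ref{thm:hyper}. Memory and nonlinear processing can reside in a single degree of freedom. In both proofs, the oscillator stores a linear measurement of the signal as energy, and its later motion depends nonlinearly on that energy. For hypertranscendental activations, Remark \ref{rem:closure} shows exactly what is lost without coupling: each oscillator sees only one linear combination of the input channels.

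The results have two main limitations. First, for $\tanh$ and $\sin$ we need analytic signals, and a constant read-out is only shown to work at one time. Both restrictions come from Lemma \ref{lem:cont}, which deforms the time interval while holding its end points fixed. We have neither proved nor disproved the conclusion of Theorem \ref{thm:hyper} for these two activations.

Second, the proofs give no bound on the width or on the read-out weights. Analytic continuation is ill-conditioned, so both may be very large. Coupling may well be essential for efficiency or for robustness to noise even when it is unnecessary for universality. Quantifying this is a natural next step.

\appendix
\newpage
\begin{center}
{\bf Supplementary Material for:}\\
Neural Oscillators with a Scalar Input Can Be Universal Without Coupling
\end{center}

\section{Further universality results for $\tanh$ and $\sin$}\label{app:more}
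We keep the sequence of weights from Theorem \ref{thm:main}.

\paragraph{Pendula under a common torque.} Let $f$ range over a compact, uniformly analytic subset of $C([0,T];\R)$, and let
\[
\ddot\xi_i=w_i\sin\xi_i+v_if,\qquad\xi_i(0)=b_i,\quad\dot\xi_i(0)=0 .
\]
Then affine combinations of the final angles $\xi_i(T)$ approximate every continuous functional of $f$. To see this, put $u=\cJ f$, so that $\xi=wy+vu+b$ as in \eqref{eq:pend}. A measure that annihilates the constants and all $\xi_i(T)$ annihilates $\xi(T)$ for all weights, by analyticity. Taking $w=0$ shows that it annihilates $u(T)$. It therefore annihilates every $y(T)$, and vanishes by Theorem \ref{thm:main}.

\paragraph{Arbitrary data after a fixed linear encoding.} Let $\cE$ be a bounded injective linear map from a Banach space into the bounded holomorphic functions on a connected neighbourhood of $[0,T]$. Assume that its values are real on $[0,T]$ and vanish at $0$. On a compact set $K_0$, the map $\cE$ is a homeomorphism onto a uniformly analytic set. Hence the layer driven by $\cE x$ approximates every continuous function of $x\in K_0$.

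For $x\in\R^n$ one may take $\cE x(t)=\sum_jx_j\sin(jt)$. For a merely continuous signal $x$ on $[0,T]$, extended by zero, one may take $\cE x=\gamma_\delta*x-(\gamma_\delta*x)(0)$ with any fixed $\delta>0$. This last encoding is not causal.

\paragraph{Operators with a time-dependent read-out.} Let $K$ be as in Theorem \ref{thm:main}, and let $\Phi$ be continuous and causal. For each $t_0\in(0,T]$, the theorem on $[0,t_0]$ gives a read-out with error below $\epsilon$ at $t_0$, and hence near $t_0$. Near $t_0=0$ the zero read-out works. A finite partition of unity then gives continuous $A(t)$, $c(t)$ with $|\Phi(u)(t)-A(t)y(t)-c(t)|\le\epsilon$ on $[0,T]\times K$.

\section{Proof of Theorem \ref{thm:main}}
\subsection{Proof of Lemma \ref{lem:cont}}
\begin{proof}
\textbf{Step 1: (Real time)} Differentiate \eqref{eq:ann} in $v$ at $v=b=0$, $w=-\omega^2$. This gives
\[
\int_0^T\sin(\omega(T-s))\Big(\int u(s)\,d\mu\Big)ds=0\qquad\text{for all }\omega>0 .
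\]
The sine transform is injective, so $\int u(s)\,d\mu=0$ for all $s$. Since $\phi(T/h)=wy(T)+vu(T)+b$, it follows that $\int\phi(T/h)\,d\mu=0$ for all real $v,b$ and all $h>0$. Comparing powers of $v$, we obtain
\begin{equation}\label{eq:real}
\int\phi_k(\tau;T/\tau,u)\,d\mu(u)=0\qquad(\tau>0).
\end{equation}

\textbf{Step 2: (Continuation)} For $k\ge1$, the coefficient $\phi_k$ solves a linear equation $\phi_k''+\sigma'(\phi_0)\phi_k=R_k$. Here $R_1=h^2u''(h\tau)$, and for $k\ge2$, $R_k$ is a polynomial in $\phi_1,\dots,\phi_{k-1}$ and the functions $\sigma^{(j)}(\phi_0)$. The initial values are polynomial in $h$.

Fix $s>0$. For $h$ near $T/\Gamma(s)$, the compact set $h\Gamma([0,s])$ lies in $\Omega$. The linear equations can therefore be solved successively along $\Gamma|_{[0,s]}$. The solutions are holomorphic in $(\tau,h)$ on a neighbourhood of $(\Gamma(s),T/\Gamma(s))$ that is independent of $u$, and are jointly continuous in $(\tau,h,u)$. Thus the left side of \eqref{eq:real} defines a holomorphic germ $I_s$ at $\Gamma(s)$. By uniqueness for the linear equations, the germs $I_s$ form an analytic continuation along $\Gamma$. They vanish for small $s$ by \eqref{eq:real}, so $I_1=0$.
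\end{proof}

\subsection{Proof of Lemma \ref{lem:step}}
\begin{proof}
\textbf{Step 1: (Choice of $b$)} For both activations, the period of the free oscillation is analytic in its amplitude and unbounded: it diverges as the amplitude tends to $\pi$ for $\sin$, and to $\infty$ for $\tanh$. It is therefore not constant on $(0,\pi)$. Choose $b\in(0,\pi)$ so that the period $P(E)$, as a function of the energy, has $P'(0)\ne0$. The free flow over the real time $P=P(0)$ is
\begin{equation}\label{eq:period}
(a,E)\mapsto(a+P(0)-P(E),E).
\end{equation}

\textbf{Step 2: (One step)} There is a path $\mathcal C$ from $b$ to $b+\varpi$ that avoids the poles of $\sigma$ and has $\int_{\mathcal C}\sigma=0$. For $\sin$, take the real segment. For $\tanh$, take the polygon
\[
b\ \to\ b+i\pi\ \to\ -b+i\pi\ \to\ -b+2\pi i\ \to\ b+2\pi i,
\]
whose sides contribute $i\pi$, $0$, $-i\pi$ and $0$. The continuation of $U$ along $\mathcal C$ has simple zeros at both ends, because $\sigma(b)\ne0$. After small detours it has no other zeros on $\mathcal C$.

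The integral $\tau=\int d\phi/\sqrt{-2U(\phi)}$ along $\mathcal C$ converges at both ends and traces a path from $0$ to some $D_0$. Its local inverse satisfies $\phi'=\sqrt{-2U(\phi)}$, and hence $\phi''=-\sigma(\phi)$. At the two ends, the state tends to $(b,0)$ and $(b+\varpi,0)$, where the equation is regular. So the free motion continues along this path from the first state to the second.

The corresponding flow map fixes the origin of the coordinates $(a,E)$. It preserves $E$, since the continuation of $U$ near $b+\varpi$ is $U(\,\cdot-\varpi)$. It also commutes with the local flow, which is translation in $a$. It therefore has the form $(a+S_0(E),E)$ with $S_0(0)=0$.

Let $\Gamma_+$ be this path followed by a real segment of length $jP$. Then $D=D_0+jP$, and $S'(0)=S_0'(0)-jP'(0)$ by \eqref{eq:period}. For a large integer $j$ we have $|\arg D|\le\delta$ and $S'(0)\ne0$.

\textbf{Step 3: (The opposite step)} Put $\Gamma_-(s)=D-\Gamma_+(1-s)$. If $\phi$ is a free solution along $\Gamma_+$, then $\phi(D-\tau)-\varpi$ is one along $\Gamma_-$. In particular, $\Gamma_-$ takes $(b,0)$ to $(b-\varpi,0)$. Reversal of the velocity is the map $(a,E)\mapsto(-a,E)$. Hence the flow along $\Gamma_-$ takes $(-a-S(E),E)$ to $(-a,E)$, which is the same shear.
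\end{proof}

\subsection{Proof of the Fundamental Lemma \ref{lem:fund}}
\begin{proof}
\textbf{Step 1: (The signs)} Let $s_n=nT/N$. Choose $\eta_0,\dots,\eta_{N-1}\in\{\pm1\}$ successively so that $|\sum_{j\le n}(\eta_j-\rho(s_j))|\le1$ for all $n$. This is possible because every point of $[-2,2]$ is within distance $1$ of $\{\pm1\}$. Since $u''$ and $u'''$ are uniformly bounded, summation by parts gives
\begin{equation}\label{eq:sd}
\frac TN\sum_{n<N}(T-s_n)\eta_nu''(s_n)\longrightarrow\ell_\rho(u),\qquad\text{uniformly on }K.
\end{equation}

\textbf{Step 2: (The path)} Choose $\delta\in(0,1)$ so that $\Omega$ contains the sector $\{re^{i\psi}:0\le r\le(1+\delta)T,\ |\psi|\le4\delta\}$, and apply Lemma \ref{lem:step}. Let $\Gamma_N$ consist of the segment $[0,JP]$, then translates of $\Gamma_{\eta_0},\dots,\Gamma_{\eta_{N-1}}$, and finally a translate of the segment from $0$ to $a_*$. Put $n_N=\sum_n\eta_n$.

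The $n$th step stays within a fixed distance of $JP+nD$. These points have argument at most $\delta$ in absolute value, and their moduli increase from $JP$. Fix a large integer $J$, independent of $N$. Then $|\arg\Gamma_N(s)|\le2\delta$ and $|\Gamma_N(s')|\le(1+\delta)|\Gamma_N(s)|$ for $s'\le s$, $s>0$. So $\Gamma_N$ is admissible. Moreover,
\[
h=\frac T{ND}\big(1+O(N^{-1})\big),\qquad h\tau=s_n+O(N^{-1})\ \text{ on the $n$th step}.
\]

\textbf{Step 3: (One forced step)} All constants below are independent of $N$, $n$ and $u$. Let $r_0=|\zeta|+|e|+|a|\le1$, and let $(a_n,E_n)$ be the state at the start of the $n$th step. Up to translation by multiples of $\varpi$, there are only two unperturbed steps. So, for states in a fixed small bidisc and large $N$, the forced solution exists along the step, depends holomorphically on the data, and differs from the free solution by $O(|\zeta|N^{-2})$. Thus
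\begin{equation}\label{eq:rec}
a_{n+1}=a_n+S(E_n)+O(|\zeta|N^{-2}),\qquad
E_{n+1}=E_n+\zeta h^2\int u''(h\tau)\phi'(\tau)\,d\tau ,
\end{equation}
where the integral is taken over the step. The initial segment gives $E_0=he+O(|\zeta|N^{-2})$ and $a_0=a+O(r_0/N)$. By \eqref{eq:rec}, we have $|E_n|\le Cr_0/N$ and $|a_n|\le Cr_0$ as long as the previous states lie in the bidisc. For small $r_0$ they therefore do so for all $n\le N$. This proves holomorphy on a fixed polydisc.

\textbf{Step 4: (Summation)} The coordinates change by $O(N^{-1})$ in one step, so $\int\phi'\,d\tau=\eta_n\varpi+O(N^{-1})$. Hence
\[
E_n=he+\zeta h^2\varpi\sum_{j<n}\eta_ju''(s_j)+O(N^{-2}).
\]
Since $S(E_n)=S'(0)E_n+O(N^{-2})$, summing the first equation of \eqref{eq:rec} gives
\[
a_N=a+S'(0)\Big(Nhe+\zeta h^2\varpi\sum_{j<N}(N-j)\eta_ju''(s_j)\Big)+O(N^{-1}).
\]
By \eqref{eq:sd}, this converges uniformly to $a+c_1e+c_2\zeta\ell_\rho(u)$, where $c_1=S'(0)T/D$ and $c_2=S'(0)\varpi/D^2$. Also $E_N\to0$, and the last segment adds $a_*+o(1)$ to the phase. The state with coordinates $(a',0)$ has position $\phi_0(a')$, so the claim follows.
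\end{proof}

\subsection{Conclusion of the proof}\label{app:main}
\begin{proof}
Write $\alpha=u'(0)$. We prove by induction on $r\ge0$ that
\begin{equation}\label{eq:H}
\int\alpha^rH\,d\mu=0\quad\text{for every $H\in C(K)$ that depends only on $u''$.}
\end{equation}
As $u(0)=0$, the pair $(\alpha,u'')$ determines $u$. So \eqref{eq:H} and the Stone--Weierstrass theorem give $\mu=0$, which proves the theorem.

\textbf{Step 1: (Taylor coefficients)} The function $\phi_0$ is analytic and not a polynomial. We can thus fix a small real $a_*$ at which none of its derivatives vanishes. The state $(\phi,\phi')=(b,\nu)$ has coordinates $(a(\nu),\nu^2/2)$, where $a(0)=0$ and $a'(0)=-1/\sigma(b)\ne0$. Fix $\rho$ with $|\rho|\le1$ and expand
\[
\Psi_N(\zeta,e,a(\nu);u)=\sum_{l,i,j}C_N^{lij}(u)\,\zeta^le^i\nu^j .
\]
Each $C_N^{lij}$ is continuous on $K$ and depends only on $u''$. By Lemma \ref{lem:fund} and Cauchy's estimates, it converges uniformly to $C^{lij}\ell_\rho^{\,l}$, with a constant $C^{lij}$ independent of $\rho$. For $j\in\{0,1\}$,
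\[
C^{lij}=\phi_0^{(l+i+j)}(a_*)\,\frac{c_2^l\,c_1^i\,a'(0)^j}{l!\,i!}\ne0 .
\]
Problem \eqref{eq:phi} corresponds to $\zeta=v$, $\nu=hv\alpha$ and $e=hv^2\alpha^2/2$. Lemma \ref{lem:cont} therefore says that
\begin{equation}\label{eq:coef}
\sum_{l+2i+j=k}2^{-i}h^{i+j}\int\alpha^{2i+j}C_N^{lij}\,d\mu=0\qquad(k\ge1).
\end{equation}
This also holds for $k=0$, because $\mu$ annihilates constants.

\textbf{Step 2: (Induction)} Assume \eqref{eq:H} for all exponents below $r$, and take $k=n+r$ with $n\ge0$. The terms of \eqref{eq:coef} with $2i+j<r$ vanish. All others have $i+j\ge\lceil r/2\rceil$. Divide by $h^{\lceil r/2\rceil}$ and let $N\to\infty$.

If $r$ is even, only $(i,j)=(r/2,0)$ survives, and we get $\int\alpha^r\ell_\rho^n\,d\mu=0$. If $r$ is odd, only $((r-1)/2,1)$ and $((r+1)/2,0)$ survive. We get
\[
C\int\alpha^r\ell_\rho^n\,d\mu+C'\int\alpha^{r+1}\ell_\rho^{n-1}\,d\mu=0,\qquad C\ne0,
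\]
where the second term is absent for $n=0$. Replacing $\rho$ by $-\rho$ separates the two terms. So $\int\alpha^r\ell_\rho^n\,d\mu=0$ in both cases.

By homogeneity this holds for all continuous $\rho$. By polarization it holds with $\ell_\rho^n$ replaced by any polynomial in the functionals $\ell_\rho$. These functionals determine $u''$, so the Stone--Weierstrass theorem gives \eqref{eq:H}.
\end{proof}

\section{Proof of Theorem \ref{thm:hyper}}
\subsection{Proof of Lemma \ref{lem:transfer}}
\begin{proof}
For smooth Lipschitz $f$, let $y^f$ solve \eqref{eq:fix} with $f$ in place of $\sigma$. At $w=v=0$, a derivative of $wy^f+vu+b$ in $(w,v)$ involves only derivatives of $y^f$ of lower order. The chain rule and induction on $i+j$ therefore give finite sums
\begin{equation}\label{eq:jets}
\partial_w^i\partial_v^jy^f\big|_{w=v=0}=\sum_{\mathfrak m}\mathfrak m\big(f(b),f'(b),\dots\big)\,I_{i,j,\mathfrak m}.
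\end{equation}
Here $\mathfrak m$ runs over distinct monomials, and $I_{i,j,\mathfrak m}\in C([0,T]\times K)$ depends on neither $f$ nor $b$.

For $f=\sigma$, the left side lies in $\cV$ for every $b$, being a limit of difference quotients. By hypertranscendence, the coefficients on the right are linearly independent functions of $b$. Hence every $I_{i,j,\mathfrak m}$ lies in $\cV$.

Now let $f$ be a trigonometric polynomial of any period, and let $b=0$. The image of $y^f$ in $C([0,T]\times K)/\cV$ is analytic in $(w,v)\in\R^2$. Its Taylor series at the origin vanishes by \eqref{eq:jets}, so it vanishes identically. Taking $w=1$ proves the lemma for such $f$. A general Lipschitz function is, on any bounded interval, a uniform limit of trigonometric polynomials. By Gronwall's inequality, the solutions of \eqref{eq:f} then converge uniformly on $[0,T]\times K$ if the interval is large enough.
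\end{proof}

\subsection{Proof of Lemma \ref{lem:gate}}
\begin{proof}
We may assume $L_0<T$. For $\tau\le T$ we have $\chi(\tau)=\int_{L_0}^T(\tau-L)_+\chi''(L)\,dL$. It thus suffices to treat $\chi(\tau)=(\tau-L)_+$, with a bound uniform in $L\in[L_0,T]$.

Fix a large $\lambda$. We will let $v\downarrow0$. Error terms in $v$ are uniform in $(t,u)$, but may depend on all other parameters. The constants in terms $O(e^{-\lambda\theta_0/2})$ depend only on $M$ and $\theta_0$.

\textbf{Step 1: (The force)} A \emph{speed profile} is a smooth function $\kappa$ on $[0,L]$ that is positive on $(0,L)$, equal to $s$ near $s=0$, and equal to $L-s$ near $s=L$. Put $X(s)=\int_0^s\kappa$. Define a smooth function $f_\kappa$ by $f_\kappa(X(s))=\kappa'(s)$, extended by $1$ to the left and by $-1$ to the right. For a large constant $d$, set
\[
R=\tfrac12e^{\lambda\theta_0},\qquad x_*=v(R+\beta),\qquad\xi_d=x_*+X(L)-dv .
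\]
Let
\[
f(\xi)=\begin{cases}
\lambda^2(\xi+v\beta),&\xi\le vR,\\
f_\kappa(\xi-x_*),&vR+v^2\le\xi\le\xi_d,\\
0,&\xi\ge\xi_d+v^2,
\end{cases}
\]
with linear interpolation in the two gaps. By Lemma \ref{lem:transfer}, the solution $x$ of \eqref{eq:f} lies in $\cV$.

\textbf{Step 2: (Waiting)} Until $x$ reaches $v(R-M)$, the equation is linear, and
\[
x(t)/v=\lambda\int_0^t\sinh(\lambda(t-s))(\beta+u(s))\,ds .
\]
This function is increasing and convex. For $t\ge\theta_0/2$, it equals $\frac12e^{\lambda t}\big(\beta+m_\lambda(u)+O(e^{-\lambda\theta_0/2})\big)$, where $1\le\beta+m_\lambda(u)\le2\beta$. So $x$ reaches $v(R-M)$ at time $\theta_\lambda(u)+O(e^{-\lambda\theta_0/2})$. By convexity, its speed is then at least $v(R-M)/(2\theta_0)$.

For small $v$, the force lies in $[0,1]$ until $x$ reaches $x_*$. This takes a further time $O(1/R)$. Call the arrival time $\theta'$, and write the kinetic energy at that time as $ve$, so that $0\le e\le R+\beta$. Put $\vartheta=\theta'-\sqrt{2ve}$. Then
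\begin{equation}\label{eq:theta}
\vartheta=\theta_\lambda(u)+O(e^{-\lambda\theta_0/2})+O(\sqrt v).
\end{equation}
The numbers $e$ and $\vartheta$ depend on $u$ and $v$. For small $v$, they depend on neither $\kappa$ nor $d$.

\textbf{Step 3: (The valley)} Let $\tilde x$ solve
\[
\tilde x''(s)=f_\kappa\big(\tilde x(s)+vu(\vartheta+s)\big),\qquad\tilde x(0)=-ve,\quad\tilde x'(0)=0 .
\]
By Gronwall's inequality, $\tilde x=X+O(v)$ in $C^1([0,L])$. Since $f_\kappa=1$ near $0$, the function $\tilde x$ passes $0$ at time $\sqrt{2ve}$ with speed $\sqrt{2ve}$, and is positive afterwards. Also $x_*-vM\ge vR+v^2$. Hence $x(t)=x_*+\tilde x(t-\vartheta)$ from time $\theta'$ until $x+vu$ reaches $\xi_d$.

Let $W'=f_\kappa$ with $W(0)=0$. The energy $\frac12\tilde x'^2-W(\tilde x)$ starts at $ve$. Its derivative is
\[
\big(f_\kappa(\tilde x+vu(\vartheta+s))-f_\kappa(\tilde x)\big)\tilde x'=v\kappa''(s)u(\vartheta+s)+O(v^2).
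\]
Near $X(L)$ we have $W(\xi)=X(L)-\xi$. So, for $s$ near $L$,
\begin{equation}\label{eq:energy}
\tfrac12\tilde x'^2=X(L)-\tilde x+v\Big(e+\int_0^L\kappa''(s')u(\vartheta+s')\,ds'\Big)+O(v^2).
\end{equation}

\textbf{Step 4: (The plateau)} Define
\[
\Lambda=e+u(\vartheta+L)+\int_0^L\kappa''(s)u(\vartheta+s)\,ds .
\]
Then $|\Lambda|\le\Lambda_0$ for a constant $\Lambda_0$ independent of $u$, $v$ and $d$. We take $d\ge\Lambda_0+1$.

Consider the time window $|t-\vartheta-L|\le v^{1/3}$. Before it, $x+vu<\xi_d$, because $X(L)-X(L-v^{1/3})=v^{2/3}/2\gg v$. Within it, $u(t)=u(\vartheta+L)+o(1)$ by equicontinuity. So, within the window, there is an interval of positions of length $o(v)$ around $\xi_d-vu(\vartheta+L)$ such that the force is $-1$ below the interval, lies in $[-1,0]$ on it, and is $0$ above it.

By \eqref{eq:energy}, the particle enters this interval with kinetic energy $v(d+\Lambda)+o(v)$. It does so at time $\vartheta+L+O(\sqrt v)$, since $\tilde x'(s)=L-s+O(v)$. The crossing costs $o(v)$ in energy and $o(\sqrt v)$ in time. By the end of the window, the particle has moved a further distance of order $v^{5/6}\gg v$. It therefore feels no force again. Altogether,
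\begin{equation}\label{eq:exit}
x(t)=X\big(\min\{(t-\vartheta)_+,L\}\big)+\sqrt{2v(d+\Lambda)}\,(t-\vartheta-L)_++o(\sqrt v).
\end{equation}

\textbf{Step 5: (Linear combinations)} Subtract \eqref{eq:exit} for two values $d,d'$ and divide by $\sqrt{2v}$. We find that
\[
\big(\sqrt{d+\Lambda}-\sqrt{d'+\Lambda}\big)(t-\vartheta-L)_+
\]
has uniform distance $o(1)$ from $\cV$. The first factors, as functions of $\Lambda$, span a dense subspace of $C([-\Lambda_0,\Lambda_0])$. Indeed, a measure that annihilates them annihilates $(d+\Lambda)^{-1/2}$ for all large $d$, and expansion in $1/d$ shows that all its moments vanish. Hence $\Lambda^k(t-\vartheta-L)_+$ has distance $o(1)$ from $\cV$.

For a small fixed $\varepsilon>0$, the functions $\kappa+j\varepsilon g$, $j=0,\dots,k$, are speed profiles. They change $\Lambda$ by $j\varepsilon\int g''(s)u(\vartheta+s)\,ds$ and leave $e$ and $\vartheta$ unchanged. Taking the $k$th finite difference in $j$ shows that $\dist(Q_\vartheta,\cV)\to0$ as $v\to0$. Finally, $Q_\theta$ is Lipschitz in $\theta$, uniformly in $L$, $t$ and $u$. The lemma follows from \eqref{eq:theta}.
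\end{proof}

\subsection{Conclusion of the proof}\label{app:hyper}
\begin{proof}
Let $\mu$ be a finite signed measure on $[0,T]\times K$ that annihilates $\cV$.

\textbf{Step 1: (Signals modulo linear functions)} Let $\cP$ consist of the functions $H\in C([0,T]\times K)$ that vanish for $t$ near $0$ and satisfy $H(t,u)=H(t,\tilde u)$ whenever $u-\tilde u$ is linear on $[0,t]$. Let $\cQ\subset\cP$ be the span of all $Q_\theta$, over all choices of $\theta,L_0,g,\chi,k$.

By polarization, $\cQ$ is spanned by the products $\chi(t)\prod_j\int g_j''u$, where, for some $a>0$, all $g_j$ lie in $C_c^\infty((0,a))$ and $\chi$ is smooth and vanishes on $[0,a]$. So $\cQ$ is an algebra, and is closed under multiplication by $t$. Its elements have no common zero with $t>0$. They separate $(t,u)$ from $(\tilde t,\tilde u)$ unless $t=\tilde t$ and $u-\tilde u$ is linear on $[0,t]$. By the Stone--Weierstrass theorem, $\cQ$ is dense in $\cP$.

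\textbf{Step 2: (The slope)} We show by induction on $r$ that
\begin{equation}\label{eq:H2}
\int u(t)^rH\,d\mu=0\qquad\text{for all }H\in\cP .
\end{equation}
Put $\alpha=u(t)/t$. Since $\cP$ is closed under multiplication by $t^{\pm1}$, we may replace $u(t)$ by $\alpha$ in \eqref{eq:H2}. By Step 1, it suffices to prove that $\int\alpha^rQ_\theta\,d\mu=0$. For $r=0$, this follows from Lemma \ref{lem:gate} as $\lambda\to\infty$.

Let $r\ge1$ and fix $\theta_0>0$. For $|\xi|\le1/2$, put $G(\xi)=Q_{\theta_0-\lambda^{-1}\log(\beta+\xi)}(t,u)$. For large $\lambda$ this vanishes unless $t\ge\theta_0/2$, and we only consider such $t$. Let $\iota_\lambda$ be the value of $m_\lambda$ on the function $s\mapsto s$, so that $\lambda\iota_\lambda\to1$. Write $m_\lambda(u)=\xi_0+\iota_\lambda\alpha$.

The number $\xi_0$ depends only on $u|_{[0,t]}$ modulo linear functions. Hence $G^{(j)}(\xi_0)\in\cP$ for all $j$. Also, $\xi_0\to0$ uniformly, because $K$ is equicontinuous and $u(0)=0$. By the chain rule, $G^{(r+1)}=O(\lambda^{-1})$ and
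\[
\lambda G^{(r)}(\xi_0)\longrightarrow(-1)^r(r-1)!\,\beta^{-r}\,\partial_\theta Q_\theta\big|_{\theta=\theta_0},
\]
uniformly. Taylor's formula gives
\[
Q_{\theta_\lambda(u)}=\sum_{j=0}^r\frac{(\iota_\lambda\alpha)^j}{j!}G^{(j)}(\xi_0)+O(\lambda^{-r-2}).
\]
Integrate against $\mu$. The left side is exponentially small by Lemma \ref{lem:gate}, and the terms with $j<r$ vanish by induction. Multiplying by $\lambda^{r+1}$ and letting $\lambda\to\infty$, we get $\int\alpha^r\partial_\theta Q_\theta\,d\mu=0$ at $\theta=\theta_0$. As $\theta_0>0$ was arbitrary and $Q_\theta=0$ for $\theta\ge T$, this proves \eqref{eq:H2}.

\textbf{Step 3: (Conclusion)} The constants and the functions $u(t)^rH$ span an algebra that $\mu$ annihilates. This algebra separates $(t,u)$ from $(\tilde t,\tilde u)$ unless $t=\tilde t$ and $u=\tilde u$ on $[0,t]$. In that case $\Phi(u)(t)=\Phi(\tilde u)(t)$ by causality. By the Stone--Weierstrass theorem, $(t,u)\mapsto\Phi(u)(t)$ lies in the closure of the algebra. It is thus annihilated by every such $\mu$, and so belongs to $\cV$.
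\end{proof}

\section{Proof of Theorem \ref{thm:neg}}\label{app:neg}
\begin{proof}
For $B\in[-1,1]^{2\times2}$, let $u^B_i(t)=B_{i1}t+B_{i2}t^2$ for $i=1,2$, and let all further channels vanish. These signals form $K$, and $\Phi(u^B)(T)=\frac14T^3\det B$.

The output of an oscillator with input weight $(v_1,\dots,v_p)$ is a continuous function of the two numbers $v_1B_{11}+v_2B_{21}$ and $v_1B_{12}+v_2B_{22}$. Every such function is annihilated, in the sense of distributions, by
\[
\mathcal D=\partial_{B_{11}}\partial_{B_{22}}-\partial_{B_{12}}\partial_{B_{21}} .
\]
On the other hand, $\mathcal D\det B=2$. Fix $\psi\in C_c^\infty((-1,1)^{2\times2})$ with $\int\psi=1$. Then every uncoupled layer satisfies
\[
\int\big(\Phi(u^B)(T)-z(T)\big)\,\mathcal D\psi(B)\,dB=T^3/2 .
\]
The claim holds with $\epsilon_0=T^3/(2\|\mathcal D\psi\|_{L^1})$.
\end{proof}

\section{The smoothed $\tanh$ is hypertranscendental}\label{app:example}
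The argument follows the classical proof of H\"older's theorem on the Gamma function; see \cite{hs} for the general theory.

\begin{proof}
\textbf{Step 1: (A difference equation)} The function $\sigma_\delta$ is entire. Let $\Sigma$ denote the shift $x\mapsto x+i\pi$. Moving the contour of the convolution across the pole of $\tanh$ at $-i\pi/2$ gives
\[
\Sigma\sigma_\delta-\sigma_\delta=g,\qquad g(x):=2\pi i\,\gamma_\delta(x+i\pi/2).
\]
With $Y=e^{(\pi^2-i\pi x)/\delta^2}$ and $\varrho=e^{\pi^2/\delta^2}>1$, we have $\Sigma g=Yg$ and $\Sigma Y=\varrho Y$. The functions $x,Y,g$ are algebraically independent, because exponentials of polynomials with non-constant differences are linearly independent over $\CC(x)$.

Put $\mathbb F=\CC(x,Y,g)$. Its only $\Sigma$-invariant elements are the constants. To see this, expand an invariant element as a Laurent series in $g$. A nonzero coefficient $r$ of $g^k$ satisfies $r=Y^k\Sigma r$, and comparing degrees in $Y$ gives $k=0$. Now expand in $Y$. A nonzero coefficient of $Y^j$ is a rational function with $r(x)=\varrho^jr(x+i\pi)$. This forces $j=0$ and $r$ constant.

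\textbf{Step 2: (Reduction to a linear relation)} Suppose that $\sigma_\delta,\dots,\sigma_\delta^{(n)}$ satisfy a nonzero polynomial relation $\Pi\in\mathbb F[Z_0,\dots,Z_n]$. Choose one with least leading monomial in the graded lexicographic order, and with leading coefficient $1$. Let $\Pi^\Sigma$ be obtained by shifting the coefficients. Then $\Pi^\Sigma(Z_0+g,\dots,Z_n+g^{(n)})$ is a relation with the same leading term, so it equals $\Pi(Z)$.

All partial derivatives of $\Pi$ in $Z$ satisfy the same identity. One of them has degree one, say $\sum_jc_jZ_j+H$. For it, the identity says that the $c_j$ are invariant, hence constant, and that $\sum_jc_jg^{(j)}=H-\Sigma H$. Since $g^{(j)}/g$ is a polynomial of degree $j$, the left side is $\psi(x)g$ with a polynomial $\psi\ne0$. The coefficient $r\in\CC(x,Y)$ of $g$ in the Laurent series of $H$ thus satisfies
\[
\psi=r-Y\,\Sigma r .
\]

\textbf{Step 3: (Contradiction)} Regard $r$ as a rational function of $Y$. The last equation forces it to have order $0$ at $Y=0$ and degree $-1$. So its monic denominator $\Delta$ has degree $l\ge1$ and a nonzero constant term $\Delta_0\in\CC(x)$. Comparing denominators in the equation gives $\Sigma\Delta=\varrho^l\Delta$. Hence $\Delta_0(x+i\pi)=\varrho^l\Delta_0(x)$, which is impossible for a nonzero rational function.
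\end{proof}

\end{document}
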